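\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\Risk}{\mathcal{R}}

\title{True Bias of Loopy Belief Propagation and Optimal Pooling Design\\ in DNA Library Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In probabilistic group testing, the posterior probability that a clone is positive is commonly approximated by loopy belief propagation (loopy BP). Kanamori, Uehara and Jimbo bounded the second-order term in a formal expansion of the resulting bias, and recommended balanced incomplete block designs (BIBDs) because they minimize the largest overlap of two pools. We determine the bias itself to leading order as the pool size $d$ grows, for any strictly positive observation model and any fixed mean number of positives per pool. The expected Kullback--Leibler error of loopy BP is given by an explicit functional of the design times $d^{-3}$, and an explicit correction lowers it to $O(d^{-4+\epsilon})$. We then find the asymptotic minimum of this error over regular designs with bounded overlaps in which few clones share three pools with another clone. Suitable BIBDs attain the minimum under an explicit condition, which always holds when the overlap is at least the number of pools per clone. Not every BIBD is optimal. Moreover, a BIBD with overlap one, whose second-order term is zero, can be worse than an unbalanced design by an arbitrarily large factor.
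\end{abstract}

\section{Introduction}
This paper concerns the accuracy of probabilistic decoding in non-adaptive group testing. A DNA library consists of many clones, a few of which contain a target segment and are called \emph{positive}. The clones are mixed into \emph{pools} according to a \emph{pooling design}, and each pool gives a noisy indication of whether it contains a positive clone. The clones are then ranked by their marginal posterior probabilities. Knill et al.\ \cite{KST} computed these probabilities by Markov chain Monte Carlo, and Uehara and Jimbo \cite{UJ} by the much faster loopy belief propagation (loopy BP). Loopy BP is not exact when the design contains cycles. Its error is called the \emph{bias}.

Kanamori, Uehara and Jimbo \cite{KUJ} asked which design makes the bias small. They started from the perturbation expansion of Ikeda et al.\ \cite{ITA}, whose second-order term is a sum over pairs of pools $r,s$. Each summand vanishes when $|r\cap s|\le1$. Theorem~2 of \cite{KUJ} bounds the summand by a quantity exponential in $|r\cap s|$, and Theorem~3 there shows that a balanced incomplete block design (BIBD) minimizes $\max|r\cap s|$. The remainder of the expansion is not estimated and no lower bound is given, so these results do not compare the actual biases of two designs. In their experiments the second-order correction sometimes failed, and they left higher-order correction as an open problem.

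Several general methods for correcting loopy BP are known. The loop series of Chertkov and Chernyak \cite{CC} is exact but has exponentially many terms. Cluster expansions derived from it converge under a decay hypothesis on the loop terms; see Midha et al.\ \cite{MSTA}. Montanari and Rizzo \cite{MR} computed corrections from cavity correlations, without rigorous error bounds. Mori and Tanaka \cite{MT} summed cycles by means of the edge zeta function, and justified the result in weak-interaction limits. In group testing, the analyses of BP in \cite{CO,SK} concern random designs. To our knowledge, neither the size of the true bias for block designs nor a design minimizing it has been determined.

We treat both questions. The number $k$ of pools per clone, the mean number $\mu$ of positives per pool and the observation model are fixed, and the pool size $d$ tends to infinity. This is the regime of BIBDs with fixed block size and index. No smallness of $\mu$ or of the interaction is assumed. The results are as follows.
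\begin{itemize}
\item With high probability loopy BP has a unique fixed point (Theorem~\ref{thm:unique}).
\item Its bias has an explicit leading term, to which cycles of all lengths contribute. Correcting for this term gains a factor $d^{1-\epsilon}$ in the Kullback--Leibler error, the criterion used in the experiments of \cite{KUJ} (Theorem~\ref{thm:bias}).
\item We give a lower bound on this error for all admissible designs. Under an explicit condition it identifies the asymptotic minimum, including the constant, and we construct BIBDs attaining it (Theorem~\ref{thm:opt}). The condition cannot be dropped (Example~\ref{ex:packing}).
\end{itemize}
The idea of expressing the bias through cavity correlations is that of \cite{MR}. Our contribution is to control these correlations rigorously and to solve the resulting design problem.

The paper is arranged as follows. Section~\ref{sec:model} describes the model, and Section~\ref{sec:bp} the fixed point of loopy BP. Section~\ref{sec:bias} gives the bias and its correction. Section~\ref{sec:design} treats optimal designs, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists open points. The longer calculations are in the appendices.

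\section{Preliminaries on the Screening Model}\label{sec:model}
There are $n$ clones and $m$ pools. Clones are denoted by $i,j,l$, and pools, which are sets of clones, by $r,s,t,u$. Let $\partial i$ be the set of pools containing $i$. We omit braces around singletons. Fix integers $k\ge2$ and $\Lambda\ge1$. A design is \emph{admissible} if
\begin{enumerate}
\item[(D1)] every pool has $d$ clones, and every clone lies in $k$ pools;
\item[(D2)] $|r\cap s|\le\Lambda$ for $r\ne s$, and $m\le\Lambda d$;
\item[(D3)] at most $\Lambda d$ clones share three or more pools with some other clone.
\end{enumerate}
Then $m$ is of order $d$ and $n$ is of order $d^2$. The clones in (D3) are called \emph{exceptional}; there are none when $k=2$. We write $i\sim j$, and call $i$ and $j$ \emph{neighbours}, if $i\neq j$ and $|\partial i\cap\partial j|=2$. Put $\lambda_{rs}=|r\cap s|$ for $r\neq s$ and $\lambda_{rr}=0$. The mean overlap and the imbalance are
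\[
\lambda=\frac{(k-1)d}{m-1},\qquad
\Delta=\frac{1}{\lambda m(m-1)}\sum_{r\ne s}(\lambda_{rs}-\lambda)^2 .
\]
The design is a BIBD of index $\lambda$ exactly when $\Delta=0$.

Fix $\mu>0$ and two distinct, strictly positive probability vectors $p_0,p_1$ on a finite set of outcomes. The labels $X_i\in\{0,1\}$ are independent, with odds
\[
\Pb(X_i=1)/\Pb(X_i=0)=\rho:=\mu/d .
\]
Let $Z_r=\max_{i\in r}X_i$. Given $X$, the outcomes $S_r$ are independent and $S_r$ has law $p_{Z_r}$. For $h\ge0$ define
\[
P_h=e^{-h}p_0+(1-e^{-h})p_1,\qquad L_r(h)=\frac{p_1(S_r)}{P_h(S_r)},\qquad L_r=L_r(\mu),\qquad \ell_r=L_r-1 .
\]
The functions $L_r(h)$ are bounded above and below by positive constants. For a set $B$ of pools write $L^B=\prod_{r\in B}L_r$ and $\ell^B=\prod_{r\in B}\ell_r$.

Under the expectation $\E^0$ the outcomes are independent with law $P_\mu$. Put $\E^i[\,\cdot\,]=\E^0[L^{\partial i}\,\cdot\,]$, so that under $\E^i$ the pools of $\partial i$ have law $p_1$. We have $\E^0\ell_r=0$, and we set
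\[
c=\E^0\ell_r^2=\E^0[L_r\ell_r],\qquad c_2=\E^0[L_r\ell_r^2],\qquad \kappa=(k-1)\mu .
\]
Thus $c$ and $c_2$ are the first two moments of $\ell_r$ under $p_1$, and $c_2>c^2>0$. Since $L_r<1/(1-e^{-\mu})$, we have $c<1/(e^\mu-1)$, and therefore
\begin{equation}\label{eq:cmu}
c\mu<1 .
\end{equation}

Let $K$ be the $m\times m$ matrix $(\rho\lambda_{rs})$. Its row sums are $\kappa$, and $K+\mu I$ is a Gram matrix, so its spectrum lies in $[-\mu,\kappa]$. By \eqref{eq:cmu},
\[
G=(I+cK)^{-1}
\]
exists and has bounded operator norm. The rows of $K$ have Euclidean norm $O(d^{-1/2})$, so the entries of $KG=K-cKGK$ are $O(1/d)$. Hence $G=I-cKG$ is also bounded for the maximum norm.

Throughout, $d\to\infty$ and $\epsilon>0$ is arbitrary. Implied constants depend only on $k,\Lambda,\mu,p_0,p_1$ and $\epsilon$. An event holds \emph{with overwhelming probability} if its complement has probability $O(d^{-D})$ for every $D$. Following \cite{EKY}, we write $\zeta\prec x$ or $\zeta=\Op(x)$ if, for every $\epsilon$, we have $|\zeta|\le d^{\epsilon}x$ with overwhelming probability. This is understood uniformly over admissible designs and deterministic indices. The relation is preserved by sums and maxima over polynomially many indices. For variables bounded by a power of $d$, it also passes to moments and conditional moments.

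\section{Fixed Point of Loopy Belief Propagation}\label{sec:bp}
Let $e^{-h_{r\to i}}$ be the probability that loopy BP assigns to the event that all clones of $r\setminus i$ are negative. The fixed-point equations of the algorithm, and its estimate $\bar O_i$ of the posterior odds, are
\begin{equation}\label{eq:bp}
h_{r\to i}=\sum_{j\in r\setminus i}\log\Bigl(1+\rho\prod_{s\in\partial j\setminus r}L_s(h_{s\to j})\Bigr),
\qquad
\bar O_i=\rho\prod_{r\in\partial i}L_r(h_{r\to i}).
\end{equation}
A nonnegative solution exists by Brouwer's theorem.

\begin{theorem}\label{thm:unique}
For an admissible design, \eqref{eq:bp} has exactly one solution with overwhelming probability, and $h_{r\to i}=\mu+\Op(d^{-1/2})$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. When there are several solutions, any of them may be used below.

\section{Bias of the Marginal Posterior and Its Correction}\label{sec:bias}
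Let $q_i$ be the posterior law of $X_i$ and $O_i$ its odds. Let $\bar q_i$ be the law with odds $\bar O_i$. The bias and the \emph{risk} of loopy BP are
\[
b_i=\log\frac{O_i}{\bar O_i},\qquad
\Risk=\frac1n\sum_i\E\,\mathrm{KL}(q_i,\bar q_i).
\]
The leading term of $b_i$ is built from the following bounded quantities, none of which depends on the outcomes:
\begin{gather*}
\alpha_{rs}=\rho^{-1}(KG)_{rs}-1\quad(r\ne s),\qquad
v_r=c\sum_{s\neq r}K_{rs}\alpha_{rs},\qquad
w_r=c^2\rho\sum_{j\in r}\ \sum_{\{s,t\}\subset\partial j\setminus r}\alpha_{st},\\
g=G\bigl(\tfrac12v+w-c_2Kv\bigr),\qquad
\tau_{ru}=\frac1d\,\#\{(i,j):\ i\sim j,\ i\in r\setminus u,\ j\in u\setminus r\}.
\end{gather*}
The matrix $\tau$ is symmetric and has bounded row sums. Define $\hat b_i=\beta_i+\Xi_i$, where
\begin{align*}
\beta_i&=\sum_{\{r,s\}\subset\partial i}\alpha_{rs}\ell_r\ell_s-\sum_{r\in\partial i}(g_r\ell_r+v_r\ell_r^2),\\
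\Xi_i&=\sum_{j\sim i}\ell^{\partial i\cap\partial j}\bigl(L^{\partial j\setminus\partial i}-1\bigr)
-\mu c^2\sum_{t\in\partial i}\sum_{u\notin\partial i}\tau_{tu}\ell_t\ell_u .
\end{align*}
The term $\beta_i$ depends only on the pools of clone $i$. Under $\E^i$, the term $\Xi_i$ has mean zero given the outcomes of those pools. Put
\[
\mathcal B=\frac1n\sum_i\E^i\beta_i^2,\qquad \mathcal V=\frac1n\sum_i\E^i\,\Xi_i^2 .
\]

\begin{theorem}\label{thm:bias}
Every admissible design satisfies
\begin{gather}
\frac1n\sum_i\E\bigl(b_i-\rho\hat b_i\bigr)^2=O(d^{-3+\epsilon}),\label{eq:ms}\\
\Risk=\frac{\rho^3}{2}\bigl(\mathcal B+\mathcal V+O(d^{-1/2+\epsilon})\bigr).\label{eq:risk}
\end{gather}
The corrected estimator with odds $\bar O_i\exp(\rho\hat b_i)$ has risk $O(d^{-4+\epsilon})$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. The correction needs one $m\times m$ matrix inversion per design. To compare it with \cite{KUJ}, write
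\[
\alpha_{rs}=(\lambda_{rs}-1)-c\rho^{-1}(KGK)_{rs}.
\]
The first term counts the cycles through a clone that use only the pools $r$ and $s$. These are the cycles seen by the second-order term. The second term collects the longer cycles, and it is in general of the same order.

\section{Pooling Designs that Minimize the Bias}\label{sec:design}
Write $x_+=\max(x,0)$. For any clone $i$, set
\begin{gather*}
\alpha_0=\frac{\lambda}{1+c\kappa}-1,\qquad
g_0=\frac{c\kappa\,\{1+(k-2)c-2\kappa c_2\}}{2(1+c\kappa)},\qquad
\sigma=\mu(2c-\mu c_2),\\
Q=\E^i\Bigl(\sum_{\{r,s\}\subset\partial i}\ell_r\ell_s-\sum_{r\in\partial i}(g_0\ell_r+c\kappa\ell_r^2)\Bigr)^2,\\
\Sigma=\binom k2c_2^2\{(1+c)^{k-2}-1\},\qquad
\Sigma_*=\Sigma-\binom k2(k-2)c^5\sigma_+,\\
\Theta=\Sigma_*+2Q\min\Bigl\{\frac{\alpha_0}{1+c\kappa},\ \frac{\alpha_0}{1-c\mu}\Bigr\}.
\end{gather*}
We have $\sigma\le2c\mu-(c\mu)^2<1$. Hence $\Sigma_*>0$ for $k\ge3$, while $\Sigma_*=\Sigma=0$ for $k=2$. Projecting on the products $(\ell_r-c)(\ell_s-c)$ gives $Q\ge\binom k2(c_2-c^2)^2>0$. Consequently $\Theta>0$ whenever $\lambda>1+c\kappa$. By \eqref{eq:cmu}, this includes every $\lambda\ge k$.

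\begin{theorem}\label{thm:opt}
Let $\Risk_*=Q\alpha_0^2+(\lambda-1)\Sigma_*$.
\begin{enumerate}
\item[(i)] Every admissible design satisfies
\[
2\rho^{-3}\Risk\ \ge\ \Risk_*+\Theta\Delta-O(d^{-1/2+\epsilon}).
\]
\item[(ii)] For every integer $\lambda\ge1$ and every sufficiently large $\Lambda$, there are admissible BIBDs of index $\lambda$, with $d$ arbitrarily large, for which
\[
2\rho^{-3}\Risk=\Risk_*+O(d^{-1/2+\epsilon}).
\]
\item[(iii)] The same existence statement holds with $Q\alpha_0^2+(\lambda-1)\Sigma$ in place of $\Risk_*$. These BIBDs are unions of $\lambda$ randomly relabelled copies of a BIBD of index one.
\end{enumerate}
\end{theorem}

Thus, if $\Theta\ge0$, the BIBDs in (ii) asymptotically minimize the true risk among all admissible designs with the same $n,m,d$. If $\Theta>0$, every asymptotically optimal sequence of designs has $\Delta\to0$. In particular, for $\lambda\ge k$ both conclusions hold for every observation model and every $\mu$.

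Balance is not sufficient for optimality. The BIBDs in (iii), which are in the spirit of those used in \cite{KUJ}, have strictly larger risk than those in (ii) when $k\ge3$, $\lambda\ge2$ and $\sigma>0$. Since $c_2<c/(1-e^{-\mu})$, we have $\sigma>0$ for all $\mu\le3/2$.

\begin{proof}
We bound $\mathcal B$ and $\mathcal V$ separately, and then apply \eqref{eq:risk}.

\emph{Step 1: the term $\mathcal B$.}
The argument uses averaging and the spectrum of $K$, in the manner of Kiefer's optimality proofs for block designs \cite{Kiefer}. Let
\[
\bar\alpha=\frac{\sum_{r\neq s}\lambda_{rs}\alpha_{rs}}{\sum_{r\neq s}\lambda_{rs}} .
\]
The means of the vectors $v$ and $w$ are $c\kappa\bar\alpha$ and $\frac12c^2\kappa(k-2)\bar\alpha$. As $K$ is symmetric with row sums $\kappa$, the mean of $g$ is $g_0\bar\alpha$. Now $\E^i\beta_i^2$ is a convex function of the coefficients of $\beta_i$, and it is unchanged when the $k$ pools are permuted. Averaging over $i$ and over these permutations gives
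\begin{equation}\label{eq:jensen}
\mathcal B\ge Q\bar\alpha^2 .
\end{equation}
For a BIBD all the $\alpha_{rs}$ coincide, and equality holds.

Next,
\[
\bar\alpha+1=\frac{\operatorname{tr}(K^2G)}{\rho m\kappa},\qquad
\lambda+\Delta=\frac{\sum\lambda_{rs}^2}{\sum\lambda_{rs}}=\frac{\operatorname{tr}K^2}{\rho m\kappa}.
\]
The constant eigenvector contributes $\lambda/(1+c\kappa)+O(1/d)$ to the first expression and $\lambda+O(1/d)$ to the second. Every other eigenvalue $x\in[-\mu,\kappa]$ contributes $x^2/(1+cx)$ to the first trace and $x^2$ to the second. Therefore
\[
\frac{\Delta}{1+c\kappa}-O(1/d)\ \le\ \bar\alpha-\alpha_0\ \le\ \frac{\Delta}{1-c\mu}+O(1/d).
\]
Since $\bar\alpha^2\ge\alpha_0^2+2\alpha_0(\bar\alpha-\alpha_0)$, we obtain
\begin{equation}\label{eq:B}
\mathcal B\ge Q\alpha_0^2+(\Theta-\Sigma_*)\Delta-O(1/d).
\end{equation}
For a BIBD, $\mathcal B=Q\alpha_0^2+O(1/d)$.

\emph{Step 2: the term $\mathcal V$.}
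Let $\nu_i$ be the number of neighbours of $i$. For $u\notin\partial i$, let $N_{iu}$ be the number of neighbours of $i$ in the pool $u$. Then $\sum_uN_{iu}=(k-2)\nu_i$. If $i$ is not exceptional, then $\nu_i=\sum_{\{r,s\}\subset\partial i}(\lambda_{rs}-1)$. Hence
\begin{equation}\label{eq:nu}
\sum_i\nu_i=n\binom k2(\lambda-1+\Delta)+O(d).
\end{equation}
Write $\|\tau\|^2=\sum_{t,u}\tau_{tu}^2$. Two pools share at most $\Lambda$ clones and $\tau$ has bounded row sums, so
\begin{equation}\label{eq:rare}
\sum_i\sum_{t,u\in\partial i}\tau_{tu}=O(d),\qquad
\sum_i\sum_{t\ne t'\in\partial i}\sum_u\tau_{tu}\tau_{t'u}=O(d).
\end{equation}

We expand $\sum_i\E^i\Xi_i^2$. Two terms $j,l\sim i$ of the first sum in $\Xi_i$ contribute
\[
\E^i\bigl[\ell^{\partial i\cap\partial j}\ell^{\partial i\cap\partial l}\bigr]\,
\bigl\{(1+c)^{|(\partial j\cap\partial l)\setminus\partial i|}-1\bigr\}.
\]
The expectation here equals $c_2^2$ for $j=l$, and it is always at least $c^4$. So the total $\Omega$ of the terms with $j\ne l$ satisfies
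\[
c^5\sum_{i,u}N_{iu}(N_{iu}-1)\le\Omega\le O(1)\sum_{i,u}N_{iu}(N_{iu}-1).
\]

Now multiply the $j$th term by $\ell_t\ell_u$, where $t\in\partial i$ and $u\notin\partial i$. The expectation is zero unless $u\in\partial j$. It equals $c^4$ if $u\in\partial j$ and $t\notin\partial j$, and for given $t,u$ there are exactly $d\tau_{tu}$ such pairs $(i,j)$. The case $t,u\in\partial j$ contributes $O(d)$ by \eqref{eq:rare}. The cross terms therefore total $-2\mu c^6d\|\tau\|^2+O(d)$. Again by \eqref{eq:rare}, the square of the second sum in $\Xi_i$ totals $\mu^2c^5c_2d\|\tau\|^2+O(d)$. Thus
\begin{equation}\label{eq:V}
n\mathcal V=c_2^2\{(1+c)^{k-2}-1\}\sum_i\nu_i+\Omega-c^5\sigma\,d\|\tau\|^2+O(d).
\end{equation}

We have $d\tau_{tu}\le\sum_{i\in t\setminus u}N_{iu}$. By $xy\le(x^2+y^2)/2$ and \eqref{eq:rare},
\[
d\|\tau\|^2\le\sum_i\sum_{u\notin\partial i}N_{iu}\sum_{t\in\partial i}\tau_{tu}
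\le\tfrac12\sum_{i,u}N_{iu}^2+\tfrac12d\|\tau\|^2+O(d).
\]
So $d\|\tau\|^2\le\sum N_{iu}^2+O(d)$. As $\sigma_+<1$ and $N_{iu}^2\ge N_{iu}$, it follows that
\[
\Omega-c^5\sigma d\|\tau\|^2\ge-c^5\sigma_+\sum_{i,u}N_{iu}-O(d).
\]
With \eqref{eq:nu} this yields
\[
\mathcal V\ge\Sigma_*(\lambda-1+\Delta)-O(1/d).
\]
Adding \eqref{eq:B} proves (i).

\emph{Step 3: attainment.}
Appendix~\ref{app:designs} constructs two families of admissible BIBDs. The first has $\Omega=O(d)$ and $\|\tau\|^2=O(1)$. By Step~1, \eqref{eq:nu} and \eqref{eq:V}, it proves (iii). It also proves (ii) when $k=2$, $\lambda=1$ or $\sigma\le0$.

In the remaining cases we use the second family. It has $\Omega=0$ and
\[
d\|\tau\|^2\ge n\binom k2(k-2)(\lambda-1)-O(d).
\]
Then \eqref{eq:V} gives $\mathcal V\le(\lambda-1)\Sigma_*+O(1/d)$, and (ii) follows with (i).
\end{proof}

\section{Examples}\label{sec:examples}
\begin{example}[Packing designs]\label{ex:packing}
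For a BIBD with $\lambda=1$, the second-order term of \cite{ITA,KUJ} is identically zero. Nevertheless $\mathcal V=0$ and $\mathcal B=Q\alpha_0^2+O(1/d)$, so
\[
\Risk\sim\frac{\rho^3}{2}\,Q\Bigl(\frac{c\kappa}{1+c\kappa}\Bigr)^2 .
\]
The second-order correction leaves this risk unchanged, whereas the correction in Theorem~\ref{thm:bias} reduces its order.

Such a design need not be optimal. Let $k=2$, let $m$ be divisible by $4$, and let $d=m-1$. The BIBD has one clone for each pair of pools. For a competitor, split the pools into two halves and use two clones for each pair within a half. Add a third clone for each pair of a perfect matching within each half. The values of $n,m,d$ are unchanged.

For the competitor, $K$ is within $O(1/d)$ in operator norm of $\mu$ times the projection on the vectors constant on each half. Hence $(KGK)_{rs}=2\rho\mu/(1+c\mu)+O(d^{-3/2})$ within a half, and
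\[
\alpha_{rs}=\frac{1-c\mu}{1+c\mu}+O(d^{-1/2})
\]
for all unmatched pairs within a half. So \eqref{eq:jensen} is an equality up to $O(d^{-1/2})$, and $\mathcal V=0$. The ratio of the competitor's risk to that of the BIBD therefore tends to
\[
\Bigl(\frac{1-c\mu}{c\mu}\Bigr)^2 .
\]
This is less than one when $c\mu>1/2$. As the tests become noiseless, $c\mu$ approaches $\mu/(e^\mu-1)$. The ratio then approaches about $1/5$ at $\mu=\log2$, and it can be made arbitrarily small by taking $\mu$ small.
\end{example}

\begin{example}[Parameters of an actual screening]
The two large designs in \cite{KUJ} have $k=4$ and use the observation model of \cite{KST},
\[
p_0=(0.871,\,0.016,\,0.035,\,0.078),\qquad p_1=(0.05,\,0.11,\,0.27,\,0.57).
\]
One design has $\lambda=3$ and $\mu\approx0.144$. There $1+c\kappa\approx2.2$, so $\Theta>0$.

The other has $\lambda=2$ and $\mu\approx0.128$. There $c\approx2.97$, $c_2\approx9.6$, $\alpha_0\approx-0.065$, $g_0\approx-0.12$, $\Sigma\approx8200$ and $\Sigma_*\approx6500$. The crude bound $|\ell_r|<3.28$ gives $Q<116^2$, which again yields $\Theta>0$.

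So the optimality condition holds for both parameter sets. These figures only evaluate the constants in Theorem~\ref{thm:opt}. We do not claim that the asymptotic formula is numerically accurate at the pool sizes of \cite{KUJ}.
\end{example}

\section{Concluding Remarks}\label{sec:conclusion}
We have obtained the leading term of the true bias of loopy BP, a correction that removes it, and the minimum risk over admissible designs when $\Theta\ge0$. This confirms the recommendation of \cite{KUJ} for the true error in an explicit range of parameters, and shows that overlaps alone do not decide which design is best.

The results are asymptotic and average over the outcomes generated by the model. They concern the fixed point of loopy BP, and not the convergence of a particular update schedule. As in \cite{KUJ}, the criterion is the error in computing the posterior, not the information carried by the design. The optimal design for $\Theta<0$ remains open, as does the comparison with designs that violate (D1)--(D3).

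\appendix
\section{Concentration and Stability}\label{app:stab}
A function of the outcomes \emph{has differences $b$} if changing one outcome changes its value by at most $b$. We use two standard inequalities.
\begin{itemize}
\item McDiarmid \cite{McD}: a function of $N$ independent variables with differences $b$ deviates from its mean by more than $xb$ with probability at most $2e^{-2x^2/N}$.
\item Freedman \cite{Fre}: a martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by more than $x$ with probability at most $2\exp\{-x^2/(2V+2bx)\}$.
\end{itemize}

\begin{lemma}\label{lem:conc}
(a) If $f$ is bounded and depends on $O(1)$ outcomes, then $\E f=\E^0f+O(1/d)$.

(b) If $f$ has differences $b$, then $\Pb(|f-\E f|>xb)\le2\exp\{-x^2/(C(d+x))\}$ for a constant $C$. In particular $f-\E f\prec b\sqrt d$.
\end{lemma}
\begin{proof}
(a) Discard the $O(1)$ clones lying in two of the pools concerned. This changes the $Z_r$ with probability $O(1/d)$. It makes them independent, with $\Pb(Z_r=0)=e^{-\mu}+O(1/d)$.

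(b) Write $S_r$ as a function of $Z_r$ and an independent noise variable. Reveal the $X_j$, and then the noise variables, one at a time. The Doob martingale has increments at most $kb$ and total conditional variance at most $(n\rho k^2+m)b^2=O(db^2)$. Apply Freedman's inequality.
\end{proof}

The linearization of \eqref{eq:bp} at $\mu$ is governed by the matrix
\[
M_{rt}=\rho\sum_{j\in r\cap t}L^{\partial j\setminus r}\ell_t\quad(r\ne t),\qquad M_{rr}=0 .
\]
Its entries are $O(1/d)$. Put $\tilde M=M-cK$. By Lemma~\ref{lem:conc}(a), $\E\tilde M_{rt}=O(d^{-2})$.

\begin{lemma}\label{lem:stab}
(a) For a deterministic vector $x$, $(\tilde Mx)_r\prec d^{-1/2}\|x\|_\infty$.

(b) With overwhelming probability, $(I+M)^{-1}$ exists and has norm $O(1)$, for both the Euclidean norm and the maximum norm.
\end{lemma}
\begin{proof}
For fixed $r$, a given outcome affects $M_{rt}$ for only $O(1)$ values of $t$. So (a) follows from Lemma~\ref{lem:conc}.

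For (b), we first show that
\[
\tilde MG\tilde M=\tilde MM-c\tilde MK-c\tilde M(KG)\tilde M
\]
has Euclidean operator norm $\Op(d^{-1/2})$. By (a), the entries of $\tilde MK$ and $\tilde MKG$ are $\Op(d^{-3/2})$. Since $\tilde M$ is bounded, this handles the last two terms.

For the first term write $M_{ts}=M'_{ts}L_s\ell_s$, where $M'_{ts}=\rho\sum_{j\in t\cap s}L^{\partial j\setminus\{t,s\}}$ for $t\neq s$ and $M'_{ss}=0$. The entry $(\tilde MM')_{rs}$ has differences $O(d^{-2})$, so it is within $\Op(d^{-3/2})$ of its mean. Given $r$ and $t$, the factors $\tilde M_{rt}$ and $M'_{ts}$ depend on disjoint sets of outcomes for all but $O(1)$ values of $s$. For disjoint sets the mean of the product is $O(d^{-3})$, and otherwise it is $O(d^{-2})$. Hence $\sum_s|\E(\tilde MM')_{rs}|=O(1/d)$. So the Frobenius norm of $\tilde MM'$ is $\Op(d^{-1/2})$, and the claim follows.

Now $I+M=G^{-1}(I+G\tilde M)$, and $(I+G\tilde M)(I-G\tilde M)=I-G(\tilde MG\tilde M)$. This gives the Euclidean bound. Finally,
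\[
(I+M)^{-1}=I-M+M(I+M)^{-1}M,
\]
and the last term has entries $O(1/d)$. This gives the bound for the maximum norm.
\end{proof}

\begin{lemma}\label{lem:global}
For each fixed $\eta>0$, with overwhelming probability every solution of \eqref{eq:bp} satisfies $\max|h_{r\to i}-\mu|\le\eta$.
\end{lemma}
\begin{proof}
Let $h_r$ be the sum in \eqref{eq:bp} extended over all $j\in r$. Then $h_{r\to i}=h_r+O(1/d)$, and all $h_r$ lie in a fixed compact interval $J\subset(0,\infty)$. Define
\[
T_r(x)=\rho\sum_{j\in r}\prod_{s\in\partial j\setminus r}x_s,\qquad
\bar L(h)=\E^0L_s(h).
\]
Then $h_r=T_r\bigl((L_s(h_s))_s\bigr)+O(1/d)$.

\emph{A small net.} Fix $\eta'>0$. We use the sampling method of Maurey, in the form familiar from \cite{CS}. Let $x\in[0,C]^m$, where $C$ bounds the $L_s(h)$. Take independent variables $\tilde x_s\in\{0,C\log d\}$ with means $x_s$. Then $\E T_r(\tilde x)=T_r(x)$, and $T_r$ has differences $O((\log d)^{k-1}/d)$ in $\tilde x$. By the inequalities of McDiarmid and Markov, some realization has $\|T(\tilde x)-T(x)\|_\infty\le\eta'$ and at most $2m/\log d$ nonzero entries. There are $e^{o(d)}$ such vectors. Truncating the vectors $T(\tilde x)$ to $J$, we get a deterministic set $\mathcal N\subset J^m$ of size $e^{o(d)}$. Every solution $h$ is within $2\eta'$ of $\mathcal N$ in the maximum norm.

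For $h'\in\mathcal N$, the variable $T_r((L_s(h'_s))_s)$ has differences $O(1/d)$. By Lemma~\ref{lem:conc}, it is within $\eta'$ of $T_r((\bar L(h'_s))_s)$ except with probability exponentially small in $d$. Take a union bound and use Lipschitz continuity. With overwhelming probability, every solution then satisfies
\begin{equation}\label{eq:mf}
h_r=\rho\sum_{j\in r}\prod_{s\in\partial j\setminus r}\bar L(h_s)+O(\eta')\quad\text{for all }r.
\end{equation}

\emph{The averaged equation.} Since $P_\mu=e^{h-\mu}P_h+(1-e^{h-\mu})p_1$, we have
\[
\bar L(h)=1+(1-e^{h-\mu})c(h),\qquad
c(h)=\sum_y\frac{p_1(y)^2}{P_h(y)}-1\in\Bigl(0,\frac1{e^h-1}\Bigr).
\]
So for $h\ne\mu$, the value $\bar L(h)$ lies strictly between $1$ and $(1-e^{-\mu})/(1-e^{-h})$. As $(1-e^{-h})/h$ is decreasing, $\bar L(h)$ lies strictly between $1$ and $\mu/h$. The continuous function
\[
\phi(h)=(\mu-h\bar L(h))\log\bar L(h)
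\]
is therefore positive for $h\ne\mu$.

Multiply \eqref{eq:mf} by $\bar L(h_r)$, subtract $\mu=\rho d$, multiply by $\log\bar L(h_r)$, and sum over $r$. With $y_j=\sum_{s\in\partial j}\log\bar L(h_s)$ we get
\[
-\sum_r\phi(h_r)=\rho\sum_jy_j(e^{y_j}-1)+O(\eta'm)\ge-O(\eta'm).
\]
Hence $m^{-1}\sum_r|h_r-\mu|$ is as small as we wish if $\eta'$ is small. By (D2) and $\bar L(\mu)=1$, equation \eqref{eq:mf} gives $|h_r-\mu|=O(d^{-1}\sum_s|h_s-\mu|+\eta')$ for every $r$. The lemma follows.
\end{proof}

\section{Expansion of the True Posterior}\label{app:cavity}
In this appendix $A$ is a set of $O(1)$ pools, and $[A]$ is their union. Let $\Pb_A$ and $\E_A$ denote conditioning on the outcomes of all pools outside $A$. For $V\subset[A]$ put
\[
F_A(V)=\log\Pb_A(X_V=0).
\]
Let $O_j(A,V)$ be the odds of $X_j$ under $\Pb_A(\,\cdot\mid X_V=0)$. All sets are deterministic. We repeatedly write $\Pb_A(X_V=0)$ as a telescoping product over the clones of $V$, a device familiar from Weitz \cite{Weitz}.

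\begin{lemma}\label{lem:quad}
There are functions $a_j$ and $a_{jl}=a_{lj}$ of the outcomes, depending on $A$, with the following properties. Put $\Gamma_A(V,W)=\sum_{j\in V,\,l\in W}a_{jl}$. Then for $V,W\subset[A]$ and $j\in[A]$,
\begin{enumerate}
\item[(a)] $F_A(V)=-\rho|V|+\Op(d^{-1/2})$;
\item[(b)] $F_A(V)=-\sum_{j\in V}a_j+\frac12\Gamma_A(V,V)+\Op(d^{-3/2})$;
\item[(c)] $\Gamma_A(V,W)\prec d^{-1}$ and $\Gamma_A(j,W)\prec d^{-3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal F$ be generated by the outcomes outside $A$ and the labels outside $[A]$. Call two clones of $[A]$ \emph{linked} if they share a pool outside $A$. By (D2), each clone is linked to $O(1)$ others.

Given $\mathcal F$ and all other labels, $X_j$ has odds $\rho$ times a bounded function of the labels of the clones linked to $j$. When these labels all vanish, the function equals
\[
H_j=\prod_{s\in\partial j\setminus A}\frac{p_1(S_s)}{p_{Z'_s}(S_s)},\qquad Z'_s=\max_{l\in s\setminus[A]}X_l .
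\]
When only $l$ is positive, call its value $H_{jl}$. Let $o_j(W)$ be the odds of $X_j$ given $\mathcal F$ and $X_W=0$. It is $\rho$ times the mean of this function given $\mathcal F$ and $X_{W\cup j}=0$.

Under any such conditioning, one given clone is positive with probability $O(\rho)$, and two given clones with probability $O(\rho^2)$. Hence $o_j(W)=\rho H_j+O(\rho^2)$. Using this estimate for the linked clones, we obtain
\[
o_j(W)=\rho H_j+\rho^2\sum_{l\notin W,\ l\text{ linked to }j}H_l(H_{jl}-H_j)+O(\rho^3).
\]
The telescoping product now gives
\[
\Phi(V):=\log\Pb(X_V=0\mid\mathcal F)=-\sum_{j\in V}\varphi_j+\sum_{\{j,l\}\subset V}\varphi_{jl}+O(d^{-2}).
\]
Here $\varphi_j=\rho H_j+O(\rho^2)$, and $\varphi_{jl}=O(\rho^2)$ vanishes unless $j$ and $l$ are distinct and linked. Neither depends on $V$. In particular,
\[
\Phi(V)+\rho|V|=-\xi(V)+O(1/d),\qquad \xi(V)=\rho\sum_{j\in V}(H_j-1).
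\]

We claim that $\xi(V)\prec d^{-1/2}$. Given all of $X$, the outcomes are independent and $\xi(V)$ has differences $O(1/d)$. Moreover $\E[H_j\mid X]=1$ unless $j$ or a clone linked to $j$ is positive. The number of positive clones in $[A]$ is binomial with bounded mean, so it is $\Op(1)$. McDiarmid's inequality proves the claim.

Finally, $F_A(V)=\log\E_Ae^{\Phi(V)}$, and $\Phi(V)$ is bounded. This gives (a), and Taylor expansion gives
\[
F_A(V)=\E_A\Phi(V)+\tfrac12\operatorname{Var}_A\xi(V)+\Op(d^{-3/2}).
\]
So (b) holds with $a_j=\E_A\varphi_j$ and $a_{jl}=\E_A\varphi_{jl}+\rho^2\operatorname{Cov}_A(H_j,H_l)$. Part (c) follows from the Cauchy--Schwarz inequality, since $\xi(j)=O(1/d)$.
\end{proof}

Next we express odds through $F$. We have
\[
f_t:=\frac{p_{Z_t}(S_t)}{P_\mu(S_t)}=L_t-\ell_te^{\mu}\mathbf 1\{Z_t=0\}.
\]
Let $V\subset[A]$, $j\notin V$ and $B=\partial j\setminus A$. Bayes' formula gives
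\begin{equation}\label{eq:odds}
O_j(A,V)=\frac{\rho L^B}{\E_{A\cup B}\bigl[\prod_{t\in B}f_t\bigm|X_{V\cup j}=0\bigr]}
=\frac{\rho L^B}{\sum_{C\subset B}\pi_B(C)e^{\chi(C)}},
\end{equation}
where
\[
\pi_B(C)=(-1)^{|C|}\ell^CL^{B\setminus C},\qquad
\chi(C)=\mu|C|+F_{A\cup B}(V\cup j\cup[C])-F_{A\cup B}(V\cup j).
\]
The signed weights $\pi_B$ form a product measure of total mass one. For $D\subset B$,
\begin{equation}\label{eq:pi}
\sum_{C\supset D}\pi_B(C)=(-1)^{|D|}\ell^D,\qquad
\sum_{C\cap D\ne\emptyset}\pi_B(C)=1-L^D .
\end{equation}
By (D2) and Lemma~\ref{lem:quad}(a), $\chi(C)\prec d^{-1/2}$. Thus
\begin{equation}\label{eq:odds0}
O_j(A,V)=\rho L^{\partial j\setminus A}\bigl(1+\Op(d^{-1/2})\bigr).
\end{equation}
Taking $V=j$ in Lemma~\ref{lem:quad}(b), we get $a_j=\rho L^{\partial j\setminus A}+\Op(d^{-3/2})$.

By Lemma~\ref{lem:quad}(c), changing an argument of $\Gamma_A$ by $O(1)$ clones changes its value by $\Op(d^{-3/2})$. Let $V_0,V,W\subset[A]$, where $V$ and $W$ are disjoint from $V_0$ and $|V\cap W|=O(1)$. Then Lemma~\ref{lem:quad}(b) yields
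\begin{multline}\label{eq:second}
F_A(V_0\cup V\cup W)-F_A(V_0\cup V)-F_A(V_0\cup W)+F_A(V_0)\\
=\rho\sum_{l\in V\cap W}L^{\partial l\setminus A}+\Gamma_A(V,W)+\Op(d^{-3/2}).
\end{multline}
Define the cavity correlations $R_{rs}=\Gamma_{\{r,s\}}(r,s)$ for $r\ne s$, and $R_{ss}=0$.

\begin{lemma}\label{lem:resp}
(a) For distinct $r,s\in A$, $\Gamma_A(r,s)=R_{rs}+\Op(d^{-3/2})$.

(b) Let $V,V'$ be disjoint subsets of $[A]\setminus j$, and let $B=\partial j\setminus A$. Then
\[
\log\frac{O_j(A,V\cup V')}{O_j(A,V)}
=\rho\sum_{l\in V'}L^{\partial l\setminus(A\cup B)}\bigl(L^{\partial l\cap B}-1\bigr)
+\sum_{t\in B}\ell_t\,\Gamma_{A\cup B}(V',t)+\Op(d^{-3/2}).
\]
The right side is $\Op(1/d)$.
\end{lemma}
\begin{proof}
(a) It suffices to show that adding one pool $t$ to $A$ changes $\Gamma_A(r,s)$ by $\Op(d^{-3/2})$. For $V\subset[A]\setminus t$ put $\chi_V=\mu+F_{A\cup t}(V\cup t)-F_{A\cup t}(V)$. Bayes' formula gives
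\[
F_A(V)-F_{A\cup t}(V)=\log(L_t-\ell_te^{\chi_V})-\log(L_t-\ell_te^{\chi_\emptyset}).
\]
We have $\chi_\emptyset\prec d^{-1/2}$, and $\chi_V-\chi_\emptyset=\Gamma_{A\cup t}(V,t)+\Op(d^{-3/2})$ by \eqref{eq:second}. So the right side equals $-\ell_t\Gamma_{A\cup t}(V,t)+\Op(d^{-3/2})$. The main term is additive in $V$. It therefore cancels in \eqref{eq:second} for the sets $r\setminus(s\cup t)$ and $s\setminus(r\cup t)$, with $V_0=\emptyset$. This proves (a).

(b) By \eqref{eq:second}, replacing $V$ by $V\cup V'$ in \eqref{eq:odds} increases $\chi(C)$ by
\[
\rho\sum_{l\in V'\cap[C]}L^{\partial l\setminus(A\cup B)}+\sum_{t\in C}\Gamma_{A\cup B}(V',t)+\Op(d^{-3/2}),
\]
which is $\Op(1/d)$. Since $\chi(C)\prec d^{-1/2}$, the logarithm of the odds decreases by the $\pi_B$-average of this increase, up to $\Op(d^{-3/2})$. Evaluate the average with \eqref{eq:pi}.
\end{proof}

Put $\bar R=-cGK^2=KG-K$. Then $\rho\alpha_{rs}=\rho(\lambda_{rs}-1)+\bar R_{rs}$.

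\begin{lemma}\label{lem:R}
For each $s$, $\bigl(\sum_r(R_{rs}-\bar R_{rs})^2\bigr)^{1/2}\prec1/d$.
\end{lemma}
\begin{proof}
Let $r\ne s$, $A=\{r,s\}$, $V'=s\setminus r$ and $V_j=\{l\in r\setminus s:l<j\}$. By \eqref{eq:second} and the telescoping product,
\[
R_{rs}=-\sum_{j\in r\setminus s}\log\frac{1+O_j(A,V_j\cup V')}{1+O_j(A,V_j)}+\Op(d^{-3/2}).
\]
By \eqref{eq:odds0}, the $j$th logarithm is $\rho L^{\partial j\setminus r}$ times the logarithm of the ratio of the odds, up to $\Op(d^{-5/2})$. Lemma~\ref{lem:resp} therefore gives
\[
((I+M)R)_{rs}=-\rho^2\sum_{j\in r\setminus s}\sum_{l\in s\setminus r}
L^{\partial j\setminus r}L^{\partial l\setminus(\partial j\cup\{s\})}\bigl(L^{\partial j\cap\partial l}-1\bigr)+\Op(d^{-3/2}).
\]
The double sum has $O(d)$ nonzero terms, and each outcome enters $O(1)$ of them. By Lemma~\ref{lem:conc}, we may replace each term by its $\E^0$-mean, which is $(1+c)^{|\partial j\cap\partial l|}-1$.

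This mean equals $c|\partial j\cap\partial l|$ unless $|\partial j\cap\partial l|\ge2$. For fixed $s$, there are only $O(d)$ triples $(r,j,l)$ of the latter kind. Also $\sum_{j,l}|\partial j\cap\partial l|=\sum_t\lambda_{rt}\lambda_{ts}+O(1)$. Hence the $s$th column of $(I+M)R+cK^2$ has Euclidean norm $\Op(1/d)$; its diagonal entry is trivially of that size.

On the other hand, $(I+M)\bar R+cK^2=\tilde M\bar R$ has entries $\Op(d^{-3/2})$ by Lemma~\ref{lem:stab}(a). Subtract, and apply Lemma~\ref{lem:stab}(b).
\end{proof}

We now measure how far the true posterior is from solving \eqref{eq:bp}. Put
\[
O_i^r=O_i(\{r\},\emptyset),\qquad h_r^*=-F_{\{r\}}(r),\qquad h^*_{r\to i}=h^*_r-\log(1+O_i^r).
\]
Then $e^{-h^*_{r\to i}}=\Pb_{\{r\}}(Z_r=0\mid X_i=0)$, so $O_i=O_i^rL_r(h^*_{r\to i})$. Define residuals $e_i$ for clones and $\tilde e_r$ for pools by
\[
O_i=\rho e^{e_i}\prod_{r\in\partial i}L_r(h^*_{r\to i}),\qquad
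h_r^*=\tilde e_r+\sum_{j\in r}\log(1+O_j^r).
\]
We then have the exact equations
\begin{equation}\label{eq:true}
h^*_{r\to i}=\tilde e_r+\sum_{j\in r\setminus i}\log\Bigl(1+\rho e^{e_j}\prod_{s\in\partial j\setminus r}L_s(h^*_{s\to j})\Bigr).
\end{equation}
For random vectors indexed by the pools, write $x\approx x'$ if $\E\|x-x'\|_2^2=O(d^{\epsilon})$ for every $\epsilon$. An entrywise error $\Op(d^{-1/2})$ is of this kind. Let
\[
\hat e_i=\sum_{\{r,s\}\subset\partial i}\alpha_{rs}\ell_r\ell_s+\sum_{j\sim i}\ell^{\partial i\cap\partial j}\bigl(L^{\partial j\setminus\partial i}-1\bigr).
\]

\begin{lemma}\label{lem:res}
We have $e_i\prec1/d$ and $\tilde e_r\prec1/d$. Moreover $\sum_i(e_i/\rho-\hat e_i)^2\prec d$ and $\tilde e/\rho\approx v/2$.
\end{lemma}
\begin{proof}
\emph{Clones.} For $B\subset\partial i$ put $\psi(B)=\log\E_{\partial i}[\prod_{t\in B}f_t\mid X_i=0]$. By \eqref{eq:odds} with $A=\partial i\setminus B$ and $V=\emptyset$,
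\[
e_i=(k-1)\psi(\partial i)-\sum_{r\in\partial i}\psi(\partial i\setminus r).
\]
The function $\chi$ in \eqref{eq:odds} is the same for all these $B$. Apply \eqref{eq:second} with $V_0=i$, adding the pools of $C$ one at a time. This shows that $\chi(C)-\sum_{r\in C}\chi(r)\prec1/d$. Hence $\psi(B)-\sum_{r\in B}\psi(r)\prec1/d$. The additive part cancels in $e_i$, so $e_i\prec1/d$.

If $i$ is not exceptional, the same computation and Lemma~\ref{lem:resp}(a) give
\[
\chi(C)-\sum_{r\in C}\chi(r)=\sum_{\{r,s\}\subset C}\gamma_{rs}+\Op(d^{-3/2}),\qquad
\gamma_{rs}=R_{rs}+\rho\sum_{j\in(r\cap s)\setminus i}L^{\partial j\setminus\partial i}.
\]
By \eqref{eq:pi},
\[
\psi(B)=\sum_{r\in B}\psi(r)+\sum_{\{r,s\}\subset B}\gamma_{rs}\ell_r\ell_s+\Op(d^{-3/2}).
\]
Each pair of pools is counted $(k-1)-(k-2)=1$ time in $e_i$. Therefore
\[
e_i-\rho\hat e_i=\sum_{\{r,s\}\subset\partial i}(R_{rs}-\bar R_{rs})\ell_r\ell_s+\Op(d^{-3/2}).
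\]
Lemma~\ref{lem:R}, (D2) and (D3) give the stated bound on the sum of squares.

\emph{Pools.} By the telescoping product,
\[
\tilde e_r=\sum_{j\in r}\log\frac{1+O_j(\{r\},V_j)}{1+O_j(\{r\},\emptyset)},
\]
both for $V_j=\{l\in r:l<j\}$ and for $V_j=\{l\in r:l>j\}$. Add the two identities, and use \eqref{eq:odds0} and Lemma~\ref{lem:resp}. We get
\[
2\tilde e_r=\rho^2\sum_{j\ne l\in r}L^{\partial j\setminus r}L^{\partial l\setminus\partial j}\bigl(L^{(\partial j\cap\partial l)\setminus r}-1\bigr)+(MR)_{rr}+\Op(d^{-3/2}).
\]
In particular $\tilde e_r\prec1/d$.

By Lemma~\ref{lem:conc}, each term of the sum may be replaced by $(1+c)^{|\partial j\cap\partial l|-1}-1$. The result is $c\sum_s\lambda_{rs}(\lambda_{rs}-1)+O(x_r)$, where $x_r$ counts the exceptional clones in $r$. By Lemmas~\ref{lem:stab}(a) and~\ref{lem:R}, $(MR)_{rr}=c(K\bar R)_{rr}+\Op(d^{-3/2})$. Hence
\[
2\tilde e_r/\rho=v_r+O(\rho x_r)+\Op(d^{-1/2}).
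\]
Since $\sum_r\rho x_r=O(1)$ by (D3), we conclude that $\tilde e/\rho\approx v/2$.
\end{proof}

\section{Proofs of Theorems \ref{thm:unique} and \ref{thm:bias}}\label{app:main}
\emph{Comparison of the two systems.}
Take any solution of \eqref{eq:bp}, with $h_r$ as in Lemma~\ref{lem:global}. Put $\delta_{r\to i}=h^*_{r\to i}-h_{r\to i}$ and $\delta_r=h_r^*-h_r$. Let $\bar\delta=\max|\delta_{r\to i}|$, and let $\bar e$ be the largest absolute value of a residual. Let $\eta\le1$ bound $1/d$, $\bar e$, and the distances from $\mu$ of all $h_{r\to i}$ and $h^*_{r\to i}$.

We have $(\log L_s)'(h)=1-L_s(h)$. By the mean value theorem, the $j$th summands in \eqref{eq:true} and \eqref{eq:bp} differ by
\[
\rho L^{\partial j\setminus r}\Bigl(e_j-\sum_{s\in\partial j\setminus r}\ell_s\delta_{s\to j}\Bigr)+O\bigl(\rho\eta(\bar\delta+\bar e)\bigr).
\]
In particular $\delta_{r\to j}=\delta_r+O(\rho(\bar\delta+\bar e))$. Summing over $j\in r$ gives
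\begin{equation}\label{eq:lin}
((I+M)\delta)_r=\tilde e_r+\rho\sum_{j\in r}L^{\partial j\setminus r}e_j+O\bigl(\eta(\bar\delta+\bar e)\bigr).
\end{equation}

By Lemmas~\ref{lem:global}, \ref{lem:quad}(a) and~\ref{lem:res}, with overwhelming probability $\eta$ may be taken to be an arbitrarily small constant. Lemma~\ref{lem:stab}(b) then gives $\bar\delta=O(\bar e)\prec1/d$. So $h_{r\to i}=\mu+\Op(d^{-1/2})$. The same computation for two solutions of \eqref{eq:bp} has $\bar e=0$, and it shows that they coincide. This proves Theorem~\ref{thm:unique}.

We may now take $\eta\prec d^{-1/2}$. The error in \eqref{eq:lin} becomes $\Op(d^{-3/2})$, and
\begin{equation}\label{eq:bi}
b_i=e_i-\sum_{r\in\partial i}\ell_r\delta_r+\Op(d^{-3/2})\prec1/d .
\end{equation}
By Lemma~\ref{lem:res} and the Cauchy--Schwarz inequality,
\[
(I+M)\delta/\rho\approx\tfrac12v+x,\qquad x_r=\rho\sum_{j\in r}L^{\partial j\setminus r}\hat e_j .
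\]

\emph{Evaluation of $x$.}
We claim that
\begin{equation}\label{eq:x}
x\approx\bigl(v_r\ell_r+w_r+\mu c^2(\tau\ell)_r\bigr)_r .
\end{equation}
Consider first the terms $\alpha_{st}\ell_s\ell_t$ of $\hat e_j$. Those with $r\in\{s,t\}$ contribute $\ell_r\sum_sM_{rs}\alpha_{rs}=v_r\ell_r+\Op(d^{-1/2})$. The others contribute a variable with differences $O(1/d)$ and mean $w_r+O(1/d)$.

The rest of $x_r$ is $\rho\sum_{j\in r}\sum_{l\sim j}\zeta_{jl}$, where
\[
\zeta_{jl}=L^{\partial j\setminus r}\ell^{\partial j\cap\partial l}\bigl(L^{\partial l\setminus\partial j}-1\bigr).
\]
The part with $l\in r$ is $\ell_r$ times a variable with differences $O(1/d)$ and mean $O(1/d)$. So it is $\Op(d^{-1/2})$.

For $l\notin r$ put $\zeta'_{jl}=\zeta_{jl}-c^2\sum_{u\in\partial l\setminus\partial j}\ell_u$. The subtracted terms contribute exactly $\mu c^2(\tau\ell)_r$. Under $\E^0$, each $\zeta'_{jl}$ has conditional mean zero given any single outcome. Two of these variables are thus uncorrelated under $\E^0$ unless they involve two common pools other than $r$. Two given pools other than $r$ are involved in only $O(1)$ pairs $(j,l)$, because either one of them contains $j\in r$ or both contain $l$. By Lemma~\ref{lem:conc}(a),
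\[
\E\Bigl(\rho\sum\zeta'_{jl}\Bigr)^2=\rho^2\{O(d)+d^2O(1/d)\}=O(1/d).
\]
This proves \eqref{eq:x}.

\emph{Solution of the linear system.}
Put $\hat\delta_r=g_r+v_r\ell_r+\mu c^2(\tau\ell)_r$. By Lemmas~\ref{lem:conc} and~\ref{lem:stab}(a),
\[
Mg\approx cKg,\qquad M(v_t\ell_t)_t\approx c_2Kv .
\]
The variable $(M\tau\ell)_r$ has differences $O(1/d)$, since $\tau$ has bounded row and column sums. Its mean is $O(1/d+y_r)$, where $y_r=\rho\sum_{j\in r}\sum_{t,u\in\partial j}\tau_{tu}$. By \eqref{eq:rare}, $\sum_ry_r=O(1)$. Hence $M\tau\ell\approx0$.

The definition of $g$ and \eqref{eq:x} now give $(I+M)\hat\delta\approx\frac12v+x$. By Lemma~\ref{lem:stab}(b), $\delta/\rho\approx\hat\delta$. The event on which that lemma fails is negligible, because $\delta$ and $\hat\delta$ are bounded.

Insert this and Lemma~\ref{lem:res} into \eqref{eq:bi}. The expression $\hat e_i-\sum_{r\in\partial i}\ell_r\hat\delta_r$ differs from $\hat b_i$ only by the terms $\tau_{tu}\ell_t\ell_u$ with $t,u\in\partial i$. By \eqref{eq:rare}, these have mean square $O(1/d)$ over $i$. This proves \eqref{eq:ms}.

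\emph{The risk.}
If two Bernoulli laws have log-odds differing by $b$, their divergence is $\frac12q(1-q)b^2$ for some $q$ between their means. The true, estimated and corrected odds are always of order $\rho$. So \eqref{eq:ms} gives the bound $O(d^{-4+\epsilon})$ for the corrected estimator.

Both $O_i$ and $\bar O_i$ equal $\rho L^{\partial i}(1+\Op(d^{-1/2}))$. Hence \eqref{eq:ms} and \eqref{eq:bi} give
\[
\Risk=\frac{\rho^3}{2n}\sum_i\E\bigl[L^{\partial i}\hat b_i^2\bigr]+O(d^{-7/2+\epsilon}).
\]
Now $L^{\partial i}\hat b_i^2$ is a linear combination of bounded functions of $O(1)$ outcomes, and the absolute values of the coefficients have a bounded sum. By Lemma~\ref{lem:conc}(a), its mean is $\E^i\hat b_i^2+O(1/d)$. Since $\E^i[\beta_i\Xi_i]=0$, we obtain \eqref{eq:risk}. \qed

\section{Construction of the Designs}\label{app:designs}
We use Wilson's theorem \cite{Wil}: for fixed $k$, a BIBD of index one on $m$ pools exists for all sufficiently large $m\equiv1\pmod{k(k-1)}$. Such a design is called a Steiner system.

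\emph{First family.}
Take $\lambda$ copies of a Steiner system on the same pools, and relabel the pools of each copy by an independent uniform permutation. The union is a BIBD of index $\lambda$. Say that a triple of pools is \emph{covered} in a copy if one clone of that copy lies in all three. A given triple is covered with probability $O(1/m)$. Two given triples with at most one common pool are both covered with probability $O(m^{-2})$. Indeed, once the other labels are revealed, the last pool of each triple has at most $k-2$ possible labels. We estimate three expectations.
\begin{itemize}
\item A clone is exceptional only if one of its triples is covered in another copy. The expected number of exceptional clones is therefore $O(n/m)=O(d)$.
\item Two neighbours of $i$ in a pool $u\notin\partial i$ give two covered triples $\{u,r,s\}$ and $\{u,r',s'\}$, with $r,s,r',s'\in\partial i$, in copies other than that of $i$. Either the two copies differ, or the triples have only $u$ in common. So $\sum_{i,u}N_{iu}(N_{iu}-1)$ has mean $O(nm\cdot m^{-2})=O(d)$.
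\item Fix $t\ne u$ and two copies, and condition on the first. There are $O(m)$ pairs $\{r,s\}$ avoiding $t$ and $u$ for which $\{t,r,s\}$ is covered in the first copy. Each meets $O(1)$ of the others. The number of these pairs for which $\{u,r,s\}$ is covered in the second copy thus has second moment $O(1)$. Hence $\E(d\tau_{tu})^2=O(1)$, and $\E\|\tau\|^2=O(1)$.
\end{itemize}
By Markov's inequality, with probability at least $1/2$ the design is admissible for a large constant $\Lambda$, and has $\Omega=O(d)$ and $\|\tau\|^2=O(1)$.

\emph{Second family.}
Let $k\ge3$ and $\lambda\ge2$. We use values of polynomials, as in the codes of Kautz and Singleton \cite{KS}, together with the standard inflation and filling constructions of design theory.

Put $q_0=\lambda k(k-1)$ and fix a large $N>2^{k+1}$. By the Chinese remainder theorem, there is a monic integer polynomial $f$ of degree $N$ that is irreducible modulo every prime dividing $q_0$. The ring $\mathcal O=\mathbb Z_{q_0}[z]/(f)$ has $q=q_0^N$ elements. An element is a unit if it is nonzero modulo each of these primes. So the points $z_t=z^{2^t}$, for $1\le t\le k$, have differences that are units.

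Let $\mathbb A\subset\mathbb Z_{q_0}$ be the additive subgroup of order $\lambda$. Consider the words
\[
(P(z_1),\dots,P(z_k)),\qquad P(Y)=a_0+a_1Y+aY^2,\quad a_0,a_1\in\mathcal O,\ a\in\mathbb A .
\]
Any prescribed values in two positions occur in exactly $\lambda$ words. Two distinct words that agree in positions $r$ and $s$ differ in any other position $t$ by
\[
a\,(z_t-z_r)(z_t-z_s),\qquad a\in\mathbb A\setminus0 .
\]
Fix $t$, and consider the $\binom{k-1}2$ products $(z_t-z_r)(z_t-z_s)$. The monomial $z^{2^r+2^s}$ occurs only in the product indexed by $\{r,s\}$, and has coefficient one there. These products therefore form part of a $\mathbb Z_{q_0}$-basis of $\mathcal O$.

Apply to position $t$ an additive automorphism of $\mathcal O$ that sends these products to a fixed list of basis vectors, the same list for every $t$. We obtain a set of words and a set $\mathcal D\subset\mathcal O\setminus0$ of size $\binom{k-1}2(\lambda-1)$ with the following properties.
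\begin{itemize}
\item Distinct words agree in at most two positions.
\item Fix a word and a position $t$. The words that agree with it in two positions other than $t$ differ from it at $t$ by the elements of $\mathcal D$, each element occurring exactly once.
\end{itemize}

Take a Steiner system on a set $U$ of $m_0$ pools, with $m_0\to\infty$. The pools of the new design are the elements of $(U\times\mathcal O)\cup\{\infty\}$. For each clone of the Steiner system, with pools $u_1,\dots,u_k$, and for each word $(y_1,\dots,y_k)$, create a \emph{main} clone in the pools $(u_1,y_1),\dots,(u_k,y_k)$. On each set $(\{u\}\times\mathcal O)\cup\{\infty\}$, place $\lambda$ identical copies of a Steiner system. This system exists because $q\equiv0\pmod{k(k-1)}$ and $N$ is large. The result is a BIBD of index $\lambda$ on $m_0q+1$ pools.

The clones added in the last step number $O(d)$. They are the only exceptional clones, and they have no neighbours. So the design is admissible for a large constant $\Lambda$. The neighbours of a main clone come from the same clone of the base system. By the second property above, $N_{iu}\le1$ always, and hence $\Omega=0$.

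If $y'-y\in\mathcal D$, every main clone in the pool $(u,y)$ has a neighbour in the pool $(u,y')$ that does not lie in $(u,y)$. All but $O(1)$ clones of $(u,y)$ are main, so the corresponding entry of $\tau$ is at least $1-O(1/d)$. As $md=nk$,
\[
d\|\tau\|^2\ge md\,|\mathcal D|-O(d)=n\binom k2(k-2)(\lambda-1)-O(d).
\]
This is the bound used in Step~3 of the proof of Theorem~\ref{thm:opt}.

\end{document}
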